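# Optimal Stationary Sensor Schedules Can Be Uncomputable with a Single Lossy Link

Claude

*Autonomous unpublished manuscript*

**Abstract.** A remote estimator tracks independent linear processes whose sensors share a packet-dropping channel, and a scheduler minimizes the long-run average estimation error. This Markov decision process is fully observed, and its exact solution is usually regarded as merely expensive. We prove that it can be impossible. We construct one fixed network of scalar processes with rational parameters, one channel and no communication costs. One link loses each packet with probability 1/10, and all others are reliable. The network has an optimal deterministic stationary policy, but no such policy is a computable function of the holding times. In the proof, unstable processes enforce the rules of a finite controller, the lossy link supplies its random bits, and three stable processes make the Bellman recursion simulate a counter machine. The result concerns exact optimality among stationary policies and does not exclude approximation.

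**Index Terms.** Kalman filtering; sensor scheduling; lossy network; Markov decision process; computability.

## I. INTRODUCTION

Wireless sensors let one estimator monitor many physical processes, but they must take turns on a narrow and unreliable channel. For independent linear processes with local Kalman filters, the estimation error depends only on the holding times, that is, the times since the last receptions. Scheduling is then a Markov decision process (MDP) on these times.

With reliable links and unstable processes, the problem is essentially finite. Shi and Zhang [2] treated two processes, and Han et al. [3] reduced the general case to a finite MDP. Packet losses remove the bound on the holding times. For this case, Wu, Ding, Cheng and Shi [1] gave a condition for an optimal deterministic stationary policy to exist. They studied monotone structure as a way to compute it faster, and derived a closed form for Whittle's index [4] as a substitute in large networks. Later work found exact stability conditions in related models [5]. These results do not say whether an optimal policy can be computed at all.

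Known lower bounds for related problems concern running time. Restless bandits are PSPACE-hard [6], and a monotone subclass is NP-hard [7]. Pinwheel scheduling [8], in which tasks must recur within deadlines, was recently shown to be NP-hard [9] and then PSPACE-complete [10]. Undecidability is known for richer models, such as partially observed MDPs [11] and multiclass queueing networks [12]. Our model has neither hidden states nor routing. Each coordinate of its state can only grow by one or return to zero, and the coordinates interact only through the bandwidth limit. We know of no earlier uncomputability result for it.

This work makes three contributions.

(1) We give a fixed network of scalar processes, with one channel and one lossy link, whose optimal deterministic stationary policies exist and are all uncomputable (**Theorem 1** and **Corollary 1**).

(2) We show that unstable processes can confine the scheduler to the walks of any finite strongly connected graph, without adding any unintended preference among the walks (**Lemma 1**).

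(3) We show that three holding times can supply the input and the running time of a computation (**Lemma 2**). One lossy link, coupled to the other sensors only through the bandwidth limit, can supply the required random transitions (**Lemma 3**).

Three ingredients come from earlier work. Using prime factors to control which periodic tasks collide goes back to Mok et al. [13] and also underlies [9]. Simulating subtraction in value iteration through a common offset is an idea of Balaji et al. [14]. Computation by piecewise-linear recurrent networks is classical [15].

Section II describes the model, Section III states the result, Section IV builds the network, and Section V concludes. The proofs are in the Appendix.

*Notation:* $\mathbb N$ is the set of nonnegative integers, $\mathbb Z_Q$ is the set of residues modulo $Q$, and $(x)_+=\max(x,0)$ entrywise. A *gap* of a sensor is the interval between two consecutive receptions, or its length.

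## II. SYSTEM SETUP AND PROBLEM FORMULATION

### A. System Setup

We use the model of [1] with zero communication costs.

*Processes.* There are $n$ independent processes
$$x^{(i)}_{t+1}=A_ix^{(i)}_t+w^{(i)}_t,\qquad y^{(i)}_t=C_ix^{(i)}_t+v^{(i)}_t,$$
with white Gaussian noises of covariances $Q_i$ and $R_i$.

*Sensors.* Sensor $i$ runs a steady-state Kalman filter with error covariance $\overline P_i$.

*Channel.* At most $m$ sensors transmit their estimates in each slot. A packet of sensor $i$ arrives with probability $\lambda_i$, independently of the past, and the scheduler learns the outcome. The holding time $\tau_i$ becomes $0$ after a reception and otherwise grows by one.

*Remote estimator.* The error for process $i$ is $c_i(\tau_i)=\operatorname{Tr}h_i^{\tau_i}(\overline P_i)$, where $h_i(X)=A_iXA_i^\top+Q_i$.

We need only the following scalar family. Given rationals $A\notin\{0,\pm1\}$ and $\beta>0$, put $r=A^2$, $b=\beta(r-1)^2/r$, and $(C_i,Q_i,R_i)=(1,b,(1+1/r)b)$. Then $\overline P_i=b$ and
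$$c_i(\tau)=\beta(r-1)r^\tau+\text{const}.$$
We discard the constant, which does not depend on the policy. A gap $g$ then costs
$$\beta\,(r^g-1).\tag{1}$$

### B. Problem Formulation

The state is $s=(\tau_i)_i\in\mathbb N^n$. For a policy $\pi$, possibly randomized and history-dependent, let
$$J(\pi,s)=\limsup_{T\to\infty}\frac1T\,\mathbb E^\pi_s\sum_{t<T}\sum_i c_i(\tau_i(t)).$$

**Problem 1.** Find a policy that minimizes $J(\pi,s)$.

A deterministic stationary policy is a map from $\mathbb N^n$ to the finite action set. It is *computable* if some program, given any state, halts with the action at that state. No limit is placed on time or memory, and the program may be tailored to the network.

## III. UNCOMPUTABILITY OF OPTIMAL STATIONARY POLICIES

**Theorem 1.** Let $S_+,S_-\subseteq\mathbb N$ be disjoint recursively enumerable sets. There is an instance of Problem 1 with $m=1$, scalar processes with rational parameters, $\lambda_i=9/10$ for one sensor and $\lambda_i=1$ for all others, such that:

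1. The optimal cost $J^\star$ is finite and independent of the initial state. One deterministic stationary policy attains it from every initial state.
2. If a deterministic stationary policy $\pi$ attains $J^\star$ from at least one initial state, then some set that contains $S_+$ and is disjoint from $S_-$ is computable with $\pi$ as an oracle.

Take $S_+$ and $S_-$ to be the programs that, run on their own code, halt with output $0$ and $1$, respectively. No computable set separates them [17], which gives our main result.

**Corollary 1.** There is a fixed instance of the form in Theorem 1 that has optimal deterministic stationary policies, none of which is computable.

The instance satisfies the standing assumption $\max_iA_i^2(1-\lambda_i)<1$ of [1]. It also passes the feasibility test of [1, Algorithm 1], because its unstable processes have reliable links. Hence no structural result can yield an algorithm that evaluates an optimal stationary policy on all the instances considered there.

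## IV. CONSTRUCTION OF THE NETWORK

The network has a lossy sensor $0$, three reliable sensors $1,2,3$ called *clocks*, and many reliable sensors called *tasks*. Task $i$ has an integer *deadline* $D_i$, and three tasks are called *weak*. Lemma 1 supplies the deadlines and an integer $P$.

Let $\rho>0$ be a small rational and $\Gamma$ a large perfect square. Put $a=\rho^{2P}$ and $u=a^{50}/100$. The parameters in (1) are as follows.

| Sensor | $\lambda$ | $r$ | $\beta$ |
|---|---|---|---|
| sensor $0$ | $9/10$ | $\rho^{100}$ | $10/9$ |
| clock $1$ | $1$ | $\rho^4$ | $1-263u$ |
| clock $i\in\{2,3\}$ | $1$ | $\rho^2$ | $1-(262+i)u$ |
| weak task | $1$ | $\Gamma$ | $u/(\Gamma^{D_i}-1)$ |
| other task | $1$ | $\Gamma$ | $\Gamma^{-D_i-1/2}$ |

We choose the controller first, then the deadlines, then $\rho$, and finally $\Gamma$.

### A. Tasks That Enforce a Finite Graph

A schedule of the tasks is *valid* if each task $i$ is served in every $D_i$ consecutive slots. A slot is *idle* if it serves no task.

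**Lemma 1.** Let $\mathcal G$ be a finite strongly connected directed graph with at least one edge. Let each vertex $v$ be marked *open* or *closed* and have a *toll* $k(v)\in\mathbb N$. There are deadlines and an integer $P>60$ such that every periodic valid schedule has idle fraction at most $1/P$. Schedules with equality, called *tight*, satisfy the following.

(a) Time splits into *rounds* of $P$ slots. Each round has one idle slot and carries a vertex $v$. Within it, the weak tasks have at least $k(v)$ gaps equal to their deadline. The schedule has one of three modes.

- *Forward:* the vertices follow a walk in $\mathcal G$. The idle slot has one of two fixed positions, *early* and *late*, 60 slots apart. It can be early only at open vertices.
- *Backward:* the time reversal of a forward schedule.
- *Static:* the vertices follow a walk or a reversed walk, and the idle slot has a fixed position.

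The holding times of the tasks determine the mode and the round boundaries. At the end of a forward round they also determine its vertex.

(b) Forward schedules exist. After any forward round, the scheduler can continue along any edge, and can make the idle slot early if the new vertex is open.

(c) Consider consecutive forward rounds whose idle slots are early exactly at open vertices. Given their vertices, the least cost of the task gaps ending in these rounds is
$$\sum_{\text{rounds}}\big(u\,k(v)+e(v)\big)+O(\Gamma^{-1/2}),$$
uniformly in the number of rounds. Here $e(v)=O(\Gamma^{-1/2})$ depends only on the mark and the toll of $v$.

Part (c) matters because the computation will be carried by arbitrarily small cost differences. Any fixed bias between vertices would destroy it.

### B. Reading the Lossy Link

Sensor $0$ has *status* $\mathsf E$ or $\mathsf L$ if it was received in the previous round at the early or the late position, respectively. Otherwise its status is $\mathsf O$. Each vertex has one of the following types. A forward round is *honest* if it agrees with the last two columns.

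| Type | Mark | Toll | Status | Use of the idle slot |
|---|---|---|---|---|
| $\mathsf N$ | closed | $0$ | $\mathsf E$ or $\mathsf L$ | sensor $0$, late |
| $\mathsf S$ | open | $20$ | $\mathsf O$ | sensor $0$, early |
| $\mathsf C_j$, $j=1,2,3$ | closed | $11-j$ | $\mathsf L$ | clock $j$, late, ending a gap above $7P$ |
| $\mathsf Z$ | open | $0$ | $\mathsf O$ | sensor $0$, early |

The graph $\mathcal G$ is the state graph of a finite controller. A $\mathsf C_j$ round is always followed by a $\mathsf Z$ round. After any other round, the scheduler's choice of edge reports whether the attempt of sensor $0$ succeeded. The controller infers the status from these reports. It issues $\mathsf S$ in status $\mathsf O$ and $\mathsf N$ in status $\mathsf E$.

Each round with inferred status $\mathsf L$ begins a *tick*, which lasts until the next such round. The controller begins an *ordinary tick* with $\mathsf N$ and a *command tick of rank $j$* with $\mathsf C_j$.

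In honest play, ticks are independent given their kinds. An ordinary tick lasts one round with probability $0.9$, and otherwise at least three. A command tick lasts three rounds with probability $0.81$, and otherwise longer. Every length of at least three has positive probability for both kinds.

### C. The Controller

A *flush* $F_j$ repeats the following until rank $j$ has been issued. First run 100 ordinary ticks. Then run command ticks of ranks $1,2,\dots$, stopping after rank $j$ or after a command tick longer than three rounds. Such a group of command ticks is a *burst*.

An *exit* consists of $F_1,F_2,F_3,F_3,F_3$ and two spare ordinary ticks. The first spare tick comes either at the beginning or between the fourth and fifth flushes. The second comes after $b$ flushes, where $b\in\{0,1,2,3\}$. There are thus eight exits.

The controller also has *nodes* $0,\dots,d$, two of which are named $+$ and $-$. Each node has a list of $\ell-2$ entries, and each entry is a node or an exit. The controller repeats the following *cycle*.

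1. Finish the current tick and run $F_2$.
2. Let the scheduler choose the node $q\in\{+,-\}$. This is the *root decision*.
3. Run $F_1$.
4. Let the scheduler decide whether to keep $q$ or replace it by $0$. Then run $\ell-2$ ordinary ticks. If the $i$-th lasts three rounds and all the others last one, read the $i$-th entry of the list of $q$. Otherwise take a fixed default exit. If the result is a node, call it $q$ and repeat this step.
5. Run the exit. The cycle ends with the exit's last $\mathsf C_3$ round, which is represented by a single vertex $v_0$.

The vertices of $\mathcal G$ are the controller states reachable from $v_0$, one per round. This graph is finite and strongly connected.

By (1), a gap of $g$ rounds costs clock $j$ a constant plus $\beta_ja_j^{\,g}$, where $a_1=a^2$ and $a_2=a_3=a$. We call this last term the *clock cost*. In the *honest game*, all rounds are honest, and the decisions are chosen to minimize the expected clock cost until the cycle ends. The *regret* of a decision is its excess over this minimum when later decisions are optimal.

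**Lemma 2.** The lists can be chosen, independently of $\rho$, so that the following hold in the honest game for all small $\rho$.

(a) Decisions do not affect the expected number of ticks of each kind remaining in the cycle.

(b) There are integers $f_1>0$ and $f_0$ with this property for all large $x$. Suppose a cycle begins with $f_1x+f_0$ losses, followed by successes up to the root decision. Then $+$ is the only optimal root decision if $x\in S_+$, and $-$ is the only one if $x\in S_-$.

### D. Optimality of Honest Play

A slot is a *break* if its transition of the task holding times occurs in no tight schedule, or if it schedules no sensor. A stretch without breaks is part of a tight schedule (Appendix C). A *fault* is a break, or a complete round without breaks that is not an honest forward round.

A *start state* is a state at the end of a forward round with vertex $v_0$, in which sensors $0,\dots,3$ have the holding times left by an honest burst of rank three. There are finitely many start states. A cycle is *clean* from a start state until its first fault.

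**Lemma 3.** Let $\rho$ be small enough, and then $\Gamma$ large enough. There are $J^\star$ and $\gamma>0$ such that, for every policy and initial state,
$$\mathbb E[\text{cost up to }T]\ \ge\ J^\star T+\gamma\,\mathbb E\Phi_T+\mathbb E\Psi_T-O(1).\tag{2}$$
Here $\Phi_T$ counts the faults up to time $T$, and $\Psi_T$ is the total regret of the decisions in clean cycles. Honest play with cheapest task moves and zero regret has average cost $J^\star$. From any moment, the expected time to the next fault or start state is uniformly bounded.

An optimal stationary policy must therefore play the honest game optimally, and its root decisions separate $S_+$ from $S_-$.

## V. CONCLUSION

With one lossy link, an optimal stationary sensor schedule may exist and yet be uncomputable, even for scalar processes on one channel.

Exactness and stationarity are both needed. The values of our honest game can be approximated to any precision. A time-varying scheduler that keeps each regret below $1/k$ in its $k$-th cycle is therefore computable and attains $J^\star$. The network is also very large and finely tuned. It remains open whether uncomputability occurs with only a few sensors, or when every link is lossy.

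## APPENDIX

Auxiliary symbols are local to each subsection.

### A. Proof of Lemma 1

*Step 1: A token program.* Positions $1,\dots,\nu$ each hold one token, and each token has a *reach* in $\{1,3,4,5\}$. The instruction $\mathrm{Swap}(j)$ permits, but does not force, an exchange between positions $j$ and $j+1$. The instruction $\mathrm{Test}(j,d)$ requires reach at least $d$ at position $j$.

Number the vertices $1,\dots,N$. Two *messengers*, of reaches 5 and 1, rest at positions 1 and 2. The other positions are the *places* of three zones. Zones $X$ and $Y$ have places $0,\dots,N+1$, and the topmost zone $\Sigma$ has two places. Three tokens are weak, with reach 3. The remaining tokens are *strong*, with reach 4. The *value* of a zone is the place of its weak token.

**Refresh** makes three passes of swaps along a zone: upward, downward and upward. After the first pass, it tests that all places but the top one are strong. After the second, it tests all but the bottom one. After the third, in $X$ and $Y$, it tests both end places. Thus it requires at most one weak token in the zone and permits any new value, which lies in $\{1,\dots,N\}$ for $X$ and $Y$.

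**Check**$(p,p')$, for places $p,p'$, is the following sequence.

1. $\mathrm{Swap}(1)$.
2. A sweep: $\mathrm{Swap}(j),\mathrm{Test}(j,2)$ for $j=2,\dots,\nu-1$.
3. A second such sweep, for $j=1,\dots,\nu-2$.
4. $\mathrm{Swap}(\nu-1),\mathrm{Test}(\nu,5)$.
5. Two mirror-image downward sweeps, then $\mathrm{Swap}(1),\mathrm{Test}(1,5)$.

There are two special crossings, where the first sweep meets the token of place $p$ and where the second meets that of $p'$. At these, $\mathrm{Swap}(j)$ is replaced by $\mathrm{Swap}(j),\mathrm{Test}(j,4),\mathrm{Swap}(j)$.

The tests for reach 2 prevent the reach-1 messenger from being left behind. If the reach-5 messenger were left behind, the other sweep could not collect it, and the next test for reach 5 would fail. So all zone tokens return to their places. At a special crossing, the reach-5 messenger can always pass, whereas the other passes only a strong token. Either messenger may take either sweep. Hence Check can be executed exactly when at least one of $p,p'$ is strong.

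**Link** enforces a relation between the values of $X$ and another zone $X'$. For each pair $(i,j)$ outside the relation, it runs Check$(X_i,X'_j)$. For each pair in the relation, it runs Check$(X_i,Y_0)$ and Check$(X_0,X'_j)$. The latter checks always pass and serve to balance the costs.

The program of one round is:

1. $\mathrm{Test}(1,5)$, and $\mathrm{Test}(j,2)$ for all $j\ge3$.
2. Refresh $Y$, and link $X$ to $Y$ by the edge relation.
3. Refresh $X$, and link it to $Y$ by equality.
4. Refresh $\Sigma$, and link $X$ to it so that the top token is strong exactly at open vertices.
5. For each vertex $v$, run $k(v)$ *toll tests* $\mathrm{Test}(X_v,3)$.

In a periodic execution, line 1 fixes the positions of the messengers, and each zone holds exactly one weak token. The values of $X$ therefore follow a walk, and every edge can be followed.

*Step 2: Lanes.* Lay out the round in $H$ *layers*. Position $j$ becomes a *lane*, with an integer *offset* $y_j$ in each layer. Its rest offset is $11(j-\nu-1)$.

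Starting at rest in layer 0, all lanes rise by one per layer for $11(\nu+1)$ layers, and then descend likewise. The instructions follow, separated by rest layers.

- For $\mathrm{Swap}(j)$, lane $j+1$ takes the offsets $y_j+1,\dots,y_j+10$ in ten layers.
- For $\mathrm{Test}(j,d)$, lane $j$ is lowered by $d$ for one layer.

Then come one *offer layer* at rest and at least 11 more rest layers, chosen so that $H$ is a power of 11. Let $\mathcal Y_k$ contain the lane offsets of layer $k$, together with $0$ if $11\mid k$, and with $-7$ in the offer layer. All offsets have absolute value at most $16\nu$.

Let the tokens occupy distinct offsets in each layer. A token of reach $d$ may increase its offset by at most $d$ per layer. Three facts hold.

**(F1)** *Periodic motions of all $\nu$ tokens are executions of the program, and every execution can be realized. Only a strong top token can use the additional offset $-7$.*

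An offset $0$ that is not on a lane is unusable. At the summit, it lies at least 10 below the next layer's offsets. Elsewhere, it lies at least 7 above the previous layer's offsets.

Count the additional offset $-7$ as part of the top lane. Moving to a higher lane requires a rise of at least 6, except between the two lanes of a Swap. All lanes are occupied, so no other lane changes occur. A Swap can be executed in its first step with a rise of 1. A Test requires a rise of $d$, and the additional offset requires a rise of 4.

**(F2)** *If offset $0$ is forbidden whenever $11\mid k$, no single token can traverse the rounds.*

During the ascent, the token's lane number cannot increase. In layer $11i$, lane $\nu+1-i$ is forbidden. By induction its lane number there is at most $\nu-i$, which is impossible for $i=\nu$.

**(F3)** *If an offset occurs in all layers of a residue class modulo 11, then both the offset and the class are $0$.*

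All lanes are positive in eleven consecutive layers around the summit, and negative in the last eleven layers.

*Step 3: The tasks.* Let $\kappa>1000\nu$ be a power of 11, and put $Q=\kappa H$. Choose distinct primes $p_z>11$ for $z\in\mathbb Z_Q$. Let $\Lambda_0=15Q\max_zp_z$, let $K\ge\Lambda_0^2$ be a power of 7, and let $\Lambda=15QK\prod_zp_z$. For a large power of two $M$, put $P=15QM$ and $\Delta=P/H$.

Let $U$ be the set of integers
$$t=3+k\Delta+cQ+15y,\qquad y\in\mathcal Y_k,\qquad t\bmod15\in\{3,6,9,12\}.$$
Such a $t$ determines its offset $y$, by reduction modulo $\kappa$. It then determines its layer $k$ modulo $H$ and its *copy* $c$ modulo $15M$. There are $4M$ copies. Call $t-15y\in3+\kappa\mathbb Z$ the *anchor* of $t$.

Equivalently,
$$U=\{t:\ t\bmod15\in\{3,6,9,12\},\ 2t\bmod Q\in Z\},$$
where $|Z|=n_0:=\sum_k|\mathcal Y_k|$. Elements of $Z$ are congruent to $6+30y$ modulo $\kappa$, so no two are consecutive.

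The tasks and their reference slots are listed below. The first five kinds form the *skeleton*.

- **Walls:** eight tasks of deadline 15, on the residues coprime to 15.
- **Column** $z$, for every $z$: deadline $5Qp_z$, on the class with $5\mid t$, $2t\equiv z\pmod Q$ and $t\equiv0\pmod{p_z}$.
- **Row** $z$, for $z\notin Z$: deadline $3Qp_z$, on the class with $3\mid t$, $2t\equiv z\pmod Q$ and $t\equiv1\pmod{p_z}$.
- **Ruler** $z$, for every $z$: deadline $g_z+1$, where $2g_z+1=15QKp_zp_{z+1}$. It uses two classes $t$ and $t+g_z$ modulo $2g_z+1$. Choose $2t\equiv z+1\pmod Q$, $t\equiv2\pmod{p_{z+1}}$ and $t+g_z\equiv3\pmod{p_z}$. Modulo 15, choose $(t,t+g_z)\equiv(3,10)$ if $z+1\notin Z$, and $(5,12)$ otherwise.
- **Fillers:** deadline $\Lambda$, one for each remaining class modulo $\Lambda$ outside $U$.
- **Gates:** $4M-1$ tasks of deadline $11\Delta$, one for each nonzero copy, at offset 0 in the layers divisible by 11.
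- **Tokens:** deadline $\Delta+15d$ for reach $d$. The lanes and the additional offer slot of copy 0 are reserved for them.
- **Spacers:** deadline $P$, one for each remaining class of $U$ modulo $P$.

Among slots with $2t\equiv z\pmod Q$, the column, row and rulers have different residues modulo $p_z$. None of them meets $U$. The reference slots are therefore disjoint, and the skeleton fills the complement of $U$.

Define the *nominal gap* $\mu_i$ as $g_z+\frac12$ for ruler $z$, as $\Delta$ for a token, and as $D_i$ otherwise. The tokens use all but one of their $\nu H+1$ reserved slots per round, so
$$\sum_i1/\mu_i=1-1/P.\tag{3}$$

*Step 4: Rigidity.* Suppose the skeleton tasks occupy disjoint translates of their reference sets. Suppose also that more than $(4n_0-1)M$ classes modulo $P$ avoid them. We claim that the complement of the skeleton is a translate of $U$ or $-U$.

A row and a column together meet seven residues modulo 15, and the walls fill the other eight. After a translation, the walls therefore have their reference slots, all rows lie in $3\mathbb Z$, and all columns lie in $5\mathbb Z$. This uses only the walls, rows and columns.

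Call the set of residues modulo $15Q$ met by a class its *shadow*. If the gcd of two moduli divides $15Q$, then disjoint classes with these moduli have disjoint shadows. Let $\phi(z)$ be the value of $2t\bmod Q$ on column $z$. It follows that $\phi$ is a bijection and that row $z$ also has value $\phi(z)$.

The shadows of the walls, rows and columns thus cover everything except the $4n_0$ residues of
$$U'=\{t:\ t\bmod15\in\{3,6,9,12\},\ 2t\bmod Q\in\phi(Z)\}.$$
The given classes modulo $P$ lie in $U'$, and they are numerous enough that their shadows cover $U'$. So the whole skeleton avoids $U'$. By its density, it fills the complement.

Each class of ruler $z$ now lies in the shadow of a row or column, whose label must be $z$ or $z+1$. The ruler's two classes have values of $2t$ that differ by one modulo $Q$. Hence $\phi(z+1)-\phi(z)=\pm1$. The sign is constant because $\phi$ is injective, and the claim follows.

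*Step 5: Counting.* Take a periodic valid schedule, with period $T$ divisible by $\Lambda P$, and count cyclically. The *excess* of task $i$ is its number of services minus $T/\mu_i$. It equals $\sum_g(\mu_i-g)/\mu_i$, summed over its gaps. By (3), we must show that the total excess is nonnegative.

A gap below the deadline is *short*. A *defect* is a short gap of a wall, row, column or filler, or a pair of consecutive gaps of ruler $z$ whose sum is not $2g_z+1$. Let $f$ count all defects, and let $f'$ count those of walls, rows and columns.

The excess of ruler $z$ is $\sum(2g_z+1-g-g')/(2g_z+1)$, summed over consecutive pairs of gaps. Only a *long pair* $(g_z+1,g_z+1)$ contributes negatively. Its three slots are congruent to $t,t+8,t+1$ modulo 15, and no such triple lies in $3\mathbb Z\cup5\mathbb Z$.

A long pair spans more than $\Lambda_0^2$ slots. If no defect counted by $f'$ met it, the walls, rows and columns would agree there with disjoint residue classes. Step 4 would then put a wall in one of its three slots, which is impossible. Each defect counted by $f'$ meets at most three long pairs per ruler. So there are at most $3Qf'$ long pairs.

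Let $f''$ count the remaining defects, so that $f\le(3Q+1)f'+f''$. The skeleton has excess at least
$$\frac{f'}{\Lambda_0}-\frac{3Qf'}{15QK}+\frac{f''}{\Lambda}\ \ge\ \frac f\Lambda .$$
Gates and spacers with $s$ short gaps in total have excess at least $s/P$.

Cut time into blocks of length $\Lambda P$. A block is *bad* if it meets a defect, or at least $M/(2H)$ short gaps of gates and spacers. The number $b$ of bad blocks is at most $2f+4Hs/M$. Since $60QH\le2\Lambda$, the tasks other than tokens have total excess at least $b/(2\Lambda)$.

In a good block, the skeleton agrees with disjoint translates of its reference sets. The gates and spacers with no short gap there supply more than
$$4n_0M-\nu H-1-M/2\ \ge\ (4n_0-1)M$$
classes modulo $P$, for large $M$. By Step 4, the tokens are confined to a translate of $\pm U$. This translate stays the same along a run of good blocks.

Within such a run, consecutive anchors of a token differ by a multiple of $\kappa$ that is at most $\Delta+75+480\nu<\Delta+\kappa$. They therefore differ by at most $\Delta$. The offsets telescope, so the run contributes at least $-\kappa/\Delta$ to that token's excess.

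A bad block meets at most $\Lambda H+2$ gaps longer than $\Delta$ of each token, and each contributes at least $-75/\Delta$. If $b>0$, the total excess is consequently at least
$$b\left(\frac1{2\Lambda}-\frac{\nu\,(\kappa+75(\Lambda H+2))}{\Delta}\right).$$
This is positive for large $M$, since $\Delta=15\kappa M$ and the other quantities do not depend on $M$.

If $b=0$, the offsets telescope cyclically and every task has nonnegative excess. This proves the bound $1/P$. Equality requires that there be no defects, that gates and spacers have no short gaps, and that each token advance its anchor by exactly $\Delta$.

*Step 6: Parts (a) and (b).* Translate and possibly reverse a tight schedule so that the skeleton is the complement of $U$. By (F3), the gates block offset 0 in all copies but one. By (F2), every token lies in that copy. By (F1), the tokens execute the program. Place the round boundaries halfway between layers $H-1$ and $0$. The toll tests give the required gaps of the weak tasks.

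If a spacer holds offset $-11$ or $-7$ in the offer layer of this copy, the tokens use the same slots in every round, and the mode is static. Otherwise the idle slot is whichever of these two the top token leaves unused. It can be the earlier one only at an open vertex.

The holding times of the walls, rows, columns, gates and spacers determine their residue classes, and hence the mode and the rounds. Those of the tokens determine the vertex. The reference slots and (F1) give (b).

*Step 7: Part (c).* Tasks other than tokens have fixed periodic gaps. They contribute a constant per round, up to a total error $O(\Gamma^{-1/2})$.

The cost of a token's step depends only on its reach and its change of offset. Subtract from each instruction the cost that the tokens would pay at rest. The least remaining cost depends only on the kind of instruction and on the reaches entering and leaving the positions involved.

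A weak token needs to rise by 3 only in a toll test. Each least cost is therefore $O(\Gamma^{-1/2})$, plus $u$ for a toll test passed by a weak token.

In a Check, each messenger crosses every zone token in both directions. Its least cost thus depends only on which of its two arguments is weak. Only three cases are allowed, so this cost has the form
$$\gamma_0+\gamma_1\mathbf 1\{p\text{ weak}\}+\gamma_2\mathbf 1\{p'\text{ weak}\}.$$
In a Link, all the places $1,\dots,N$ of a zone occur equally often in each argument. The cost of the Links therefore depends only on the value of $\Sigma$.

A Refresh from value $i$ to value $i'$ costs $\alpha(i)+\alpha'(i')$ plus a constant, where the two terms come from its first and last passes. For $X$ and $Y$, the sum $\alpha(i)+\alpha'(i)$ does not depend on $i$. Indeed, these two passes together always contain:

- $N+1$ swaps that raise the weak token;
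- one swap that leaves it in the upper position;
- one swap that leaves it in the lower position.

All their other swaps involve only strong tokens. These costs therefore telescope along a walk. For $\Sigma$, the same regrouping leaves a function of the mark. The remaining costs depend only on the mark and the toll. ∎

### B. Proof of Lemma 2

*Step 1: Inputs.* Measure the holding times $\tau=(\tau_1,\tau_2,\tau_3)$ of the clocks in rounds. Let $w_o(\tau)$ be the expected clock cost of exit $o$. Write $o=(1,b)$ if the first spare tick is at the beginning, and $o=(0,b)$ otherwise. For $j=1,2,3$, put
$$I_j=w_{1,j-1}-w_{1,j}-w_{0,j-1}+w_{0,j}=:\sum_o\chi_j(o)\,w_o .$$

A spare tick of random length $\xi$ inside a gap of clock $i$ multiplies the expected cost of that gap by $\mu_i=\mathbb E a_i^{\xi}$. A gap cancels from $I_j$ unless moving each of the two spare ticks affects it. The only such gap is the first gap of clock $j$, which ends in the $j$-th flush.

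Let $T_j$ be the delay until that gap ends, without spare ticks. Then
$$I_j(\tau)=\beta_j(1-\mu_j)^2\,\mathbb E\big[a_j^{T_j}\big]\,a_j^{\tau_j}=(p_j+o(1))\,a_j^{\tau_j+t_j}.$$
Here $t_j$ is the least value of $T_j$ and $p_j>0$ is its probability. Neither depends on the lists. The $o(1)$ is as $\rho\to0$ and does not depend on $\tau$.

Choose an integer $K$ with all $p_i/p_j$ in $(2/K,K/2)$. For $j=2,3$, define the *pulse*
$$G_j=\min\{(KI_1-I_j)_+,\ (KI_j-I_1)_+\}.$$
For small $\rho$, it vanishes unless
$$2(\tau_1+t_1)=\tau_j+t_j.\tag{4}$$
When (4) holds, $I_1\le G_j\le KI_1$.

*Step 2: The Bellman recursion.* Let $W$ and $B$ be arbitrary integer matrices of sizes $d\times d$ and $d\times3$. Take an integer $L$ large enough that $L\ge\|W\|_\infty$ and all the counts below are nonnegative.

The list of node 0 contains every node and every exit $L$ times. The list of a node $q\ge1$ contains:

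- each node $q'\ge1$ exactly $L+W_{qq'}$ times;
- node 0 exactly $L-\sum_{q'}W_{qq'}$ times;
- each exit $o$ exactly $L-\sum_jB_{qj}\chi_j(o)$ times.

Every list has $\ell-2=L(d+9)$ entries, of which $8L$ are exits. All exits consist of the same flushes and spare ticks. This proves (a).

Each entry is read with the same probability $\varepsilon=0.9^{\ell-1}/10$, after exactly $\ell$ rounds. Let $V_q(\tau)$ be the optimal expected clock cost on entering step 4 of the cycle at node $q$, and put $z_q=V_0-V_q$. Subtracting the Bellman equations of nodes $0$ and $q$ cancels the common terms and gives
$$z(\tau)=\varepsilon\,\big(Wz(\tau+\ell)+BI(\tau+\ell)\big)_+ ,\tag{5}$$
where $\ell$ is added to every coordinate. The positive part comes from the option of replacing $q$ by $0$.

Thus (5) is a recurrent network that runs backward in time. Its solution $z$ is bounded, and $\varepsilon\|W\|_\infty\le\varepsilon L<1$.

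*Step 3: The machine.* Counter machines with increments, decrements and zero tests compute all partial recursive functions [16]. Take one that first increments a counter at every step until an external flag is raised. If the count is then $x$, the machine eventually enters an absorbing state $+$ when $x\in S_+$, and an absorbing state $-$ when $x\in S_-$.

Represent a configuration by its counters and the indicators of its control states. Let $e$ be the sum of the indicators. The following operations are then available:

- a zero test of a counter $c$ is $(e-c)_+$;
- negation of a bit $b$ is $e-b$;
- conjunction of two bits is $(b+b'-e)_+$;
- the flag is read from a pulse $G$ as $\min(e,G)=e-(e-G)_+$.

One machine step is therefore a network of some depth $k$, with integer weights and no constant terms. Nonnegative values pass unchanged through extra layers.

Identify the output layer with the input layer. Add feed-forward networks of equal depth that compute $G_2$ and $G_3$ from $I$. Feed $G_3$ into the indicator of the initial control state and $G_2$ into the flag input. Let the nodes $\pm$ be the indicators of the two absorbing states. This defines $W$ and $B$ independently of $\rho$.

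*Step 4: The root decision.* After $f$ initial losses followed by successes, the flush $F_2$ leaves $\tau_3-\tau_2=f+106$. This difference persists until the exit. Choose
$$f=k\ell x+t_2-t_3-106.$$
By (4), the pulse $G_3$ then occurs exactly $k\ell x$ rounds after $G_2$, whatever happens in $F_1$.

Consider the sequence $\tau,\tau+\ell,\tau+2\ell,\dots$ that begins when $F_1$ ends. Each pulse occurs at most once along it. Beyond the pulses, the recurrent part of (5) is a contraction with no input, so it vanishes by boundedness. If $G_3$ does not occur, the machine never starts and $z_+=z_-=0$.

Otherwise, read the sequence backward. The pulse $G_3$ starts the machine. By homogeneity, the network holds the exact configuration multiplied by a positive scale, which shrinks by $\varepsilon$ at each network step.

After $x$ machine steps, $G_2$ arrives, provided the sequence extends that far. At its own time, it is at least $a^{-2k\ell x}/K\ge1$ times the start pulse. It therefore raises the flag exactly, and the machine continues with input $x$.

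Suppose $x\in S_+$. Then $z_-(\tau)=0$ for every outcome of $F_1$. With positive probability, $F_1$ ends with $\tau_1=3$ and with any prescribed large value of $\tau_2-\tau_1$. By (4), the start pulse can therefore be any prescribed large number of network steps ahead. For a suitable number, the machine has entered state $+$ and its configuration is in the input layer, so $z_+(\tau)>0$.

Hence $\mathbb E[V_--V_+]=\mathbb E[z_+-z_-]>0$, and $+$ is the only optimal root decision. The case $x\in S_-$ is symmetric. ∎

### C. Proof of Lemma 3

Below, $c$ and $C$ are positive constants independent of $\rho$, $\Gamma$ and the policy.

*Step 1: Breaks.* A vector of task holding times is *safe* if $\tau_i<D_i$ for all $i$. The safe vectors and their transitions form a finite graph. Give idle transitions weight $1-P$ and all others weight 1. By Lemma 1, closed walks have nonnegative weight, and those of weight zero are the tight schedules.

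Call an edge *critical* if it lies on a closed walk of weight zero. Each critical edge has a return walk of opposite weight. Any walk of critical edges therefore extends to a tight schedule.

Any walk decomposes into simple cycles and one simple path. A simple cycle containing a noncritical edge has weight at least 1. Let $B_T$ count the breaks and $U_T$ the unsafe times up to $T$. It follows that the number of slots given to sensors $0,\dots,3$ is at most
$$T/P-cB_T+C(U_T+1).\tag{6}$$
Each unsafe time costs at least $(\Gamma-1)\min(u,\Gamma^{-1/2})$, which exceeds $C$ for large $\Gamma$.

*Step 2: Charges.* Replace the cost of each attempt of sensor 0 by its conditional expectation $\rho^{100g}-1$, where $g$ is the time since its last reception. Serving clock $i$ after a gap $g$ costs $-1+(262+i)u+\beta_ir_i^g$.

The *charge* of a complete round without breaks is its toll, plus:

- 100 for an attempt of sensor 0 with $g=P$, or 1000 if $g<P$;
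- $262+i$ for serving clock $i$, and 1000 more if $g\le7P$.

For small $\rho$, the total cost up to $T$ consists, up to $O(1)$, of four parts. These are the cost of unsafe times, $-1$ for each slot counted in (6), $u$ times the charges, and a nonnegative *remainder*.

In forward mode, give the statuses $(\mathsf O,\mathsf E,\mathsf L)$ the potentials $(0,70,170)$. Before a $\mathsf Z$ round, use $(-20,69,169)$ instead. The *residual* of a round is its charge, plus the expected change of potential, minus 83. Leaving aside the extra 1000 for clocks, the residuals are:

| Type and action | $\mathsf O$ | $\mathsf E$ | $\mathsf L$ |
|---|---|---|---|
| $\mathsf N$, late attempt | 70 | 0 | 0 |
| $\mathsf S$, early attempt | 0 | 30 | 830 |
| $\mathsf S$, late attempt | 90 | 20 | 20 |
| $\mathsf Z$, early attempt | 0 | 11 | 811 |
| $\mathsf Z$, late attempt | 90 | 1 | 1 |
| $\mathsf N$, $\mathsf S$ or $\mathsf Z$, any clock | $\ge10$ | $\ge10$ | $\ge10$ |
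| $\mathsf C_j$, late attempt | $78.1-j$ | $8.1-j$ | $8.1-j$ |
| $\mathsf C_j$, clock $i$ | $170+i-j$ | $100+i-j$ | $i-j$ |

Honest rounds have residual zero. Dishonest rounds of types other than $\mathsf C_j$ have residual at least 1.

Consider the $\mathsf C$ rounds of a complete burst with $j$ commands. Their negative residuals total at least $-3$. The sum of their residuals is therefore at least 1, with one exception. The exception is that they all have status $\mathsf L$ and serve clocks $1,\dots,j$ in some order, with gaps above $7P$. In that case the sum is zero.

A wrong order is also penalized in expectation. Consider the first wrong clock in an otherwise honest burst. Unless another fault intervenes, the next attempt fails with probability $1/10$. The burst then ends with the wrong set of clocks and has positive residual. So the expected number of wrong orders is at most $C$ times the expected number of breaks and of rounds or bursts with positive residual, plus $C$.

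In backward mode, a late idle slot requires an open vertex. Its toll is then 20, unless the type is $\mathsf Z$. In static mode, regard every idle slot as early. In both modes use the potentials $(0,95,178)$. Outside $\mathsf Z$ rounds, the charge plus the expected change of potential is at least:

| Action | $\mathsf O$ | $\mathsf E$ | $\mathsf L$ |
|---|---|---|---|
| early attempt | 85.5 | 90.5 | 907.5 |
| late attempt | 180.2 | 85.2 | 102.2 |
| clock | 263 | 168 | 85 |

A $\mathsf Z$ round saves at most 20, and any 100 consecutive rounds contain at most three of them. So $k$ consecutive rounds in these modes have total residual at least $k-60$.

Now sum over all rounds. The potentials telescope in expectation. Rounds and bursts next to a break contribute an error of at most $C$ per break. Combining this with (6), and taking $u$ small, gives
$$\mathbb E[\text{cost}]\ \ge\ (83u-1)\frac TP+cu\,\mathbb E\Phi_T+\mathbb E[\text{remainder}]-O(1).\tag{7}$$
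In honest play, (7) is an equality up to $O(1)$.

*Step 3: The remainder.* Define the *ideal remainder* of a round in a clean cycle as the sum of three terms: $e(v)$, its clock cost, and $\rho^{100g}$ if sensor 0 makes an attempt with $g>P$. Its absolute value is at most
$$\eta=C\,(\Gamma^{-1/2}+a^{100}+\rho^{100}u).$$
By Lemma 1(c), along consecutive clean rounds the remainder is at least the sum of the ideal remainders minus $C\eta$. Cheapest task moves give equality up to this error.

From any vertex, and whatever the decisions, a bounded number of outcomes leads with probability at least $c$ to a fault or a start state. The expected time to that event is therefore at most $C$. This is the last claim of the lemma.

Apart from clock costs, the expected ideal remainder of a tick and its expected length depend only on its kind. By Lemma 2(a), decisions affect only the expected clock cost. Let $\varrho$ be the least expected ideal remainder of a cycle, divided by its expected number of rounds. Then $|\varrho|\le\eta$.

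Let $V$ be the least expected sum of (ideal remainder $-\,\varrho$) over the rest of the cycle in honest play. Then $|V|\le C\eta$, and $V=0$ at start states. The Bellman residual of a decision for $V$ is exactly its regret.

Telescope $V$ along clean cycles. Each fault loses at most $C\eta$ in the telescoping. It is followed by an expected number of at most $C$ rounds before the next fault or start state, and the remainder there is nonnegative. Hence
$$\mathbb E[\text{remainder}]\ \ge\ \varrho\,\frac TP+\mathbb E\Psi_T-C\eta\,(\mathbb E\Phi_T+1).$$

Choose $\rho$ small and then $\Gamma$ large, so that $C\eta\le cu/2$. With (7), this gives (2) for $J^\star=(83u-1+\varrho)/P$ and $\gamma=cu/2$. Honest play with cheapest task moves and zero regret attains equality up to $O(1)$. ∎

### D. Proof of Theorem 1

*Part 1.* By (2), no policy has cost below $J^\star$.

Optimal honest play can be made stationary. Until zone $Y$ has been refreshed, the state shows the old vertex in $X$. It also gives the holding times of sensors $0,\dots,3$ at the start of the round. These determine the truthful report and an optimal decision, and hence the new vertex. After the refresh, the token positions determine the new vertex. In each slot, take the first action of a cheapest honest completion of the round. This defines a stationary policy on the set $\mathcal H$ of states that it reaches from start states.

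There are finitely many start states, so one of them returns to itself along a path of positive probability. Every sensor is received on this path. Let $\mathcal K$ be the finite set of its task vectors. Outside $\mathcal H$, proceed as follows.

- If the task vector is not in $\mathcal K$, follow a shortest path of task vectors to $\mathcal K$.
- Otherwise, take the first action of a shortest positive-probability path to $\mathcal H$ whose task vectors stay in $\mathcal K$.

Replaying the closed path shows that both kinds of path exist, and that those of the second kind have bounded length. So $\mathcal H$ is reached in finite expected time and at finite expected cost. The resulting stationary policy attains $J^\star$ from every state.

*Part 2.* Let a deterministic stationary policy $\pi$ attain $J^\star$ from some state. By (2), $\mathbb E\Phi_T=o(T)$ and $\mathbb E\Psi_T=o(T)$. By the last claim of Lemma 3, the expected number of visits to start states grows linearly in $T$. Hence some start state $s^\circ$ is visited with positive upper frequency in expectation.

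Suppose that, from $s^\circ$, the policy had a positive probability of a fault or a positive regret within one cycle. By the Markov property, $\mathbb E\Phi_T+\mathbb E\Psi_T$ would not be $o(T)$. So from $s^\circ$, the policy plays that cycle honestly and optimally, for every finite sequence of outcomes.

Store the single vector $s^\circ$ in a program. Given a large $x$, simulate $\pi$ from $s^\circ$. Let the first $f_1x+f_0$ attempts of sensor 0 fail, and let the later ones succeed. After finitely many slots the root decision is made, and it can be read from the holding times of the tokens. Accept $x$ if the decision is $+$.

By Lemma 2(b), this program accepts all large members of $S_+$ and rejects all large members of $S_-$. A finite table handles the remaining inputs. ∎
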